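# Sharp lower bounds for alternating and other linear-span gradient methods in random matrix completion

Claude

*Autonomous unpublished manuscript*

**Abstract**

Alternating steepest descent (ASD) completes a low rank matrix by taking one gradient step in each of two factors in turn. We determine the smallest error that any linear-span method can reach with a fixed number of such gradient products, even if its coefficients are chosen with knowledge of the solution. The setting is that of $n\times n$ matrices with Gaussian factors, rank $1\ll r\ll n$, uniform sampling, and a start given by a Gaussian perturbation of the factors. Strict alternation is an optimal order of updates, and a momentum method with the per iteration cost of ASD attains the bound. Let $\rho<1$ be the ratio of degrees of freedom to samples. Without noise and from a correlated start, the optimal error decays by the factor $(\rho+\sqrt{\rho^2+8\rho})/4$ per iteration. For methods that evaluate both partial gradients simultaneously the optimal factor is $\sqrt\rho$. Alternation therefore divides the asymptotic iteration count by a number between $1$ and $4/3$.

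*Keywords:* Matrix completion, alternating minimization, lower complexity bounds, message passing

## 1. Introduction

A standard approach to recovering a rank $r$ matrix $Z^0\in\mathbb R^{n\times n}$ from observations $D$ of its entries on a set $\Omega$ is to minimize

$$f(X,Y)=\tfrac12\|D-P_\Omega(XY)\|_F^2,\qquad X\in\mathbb R^{n\times r},\ Y\in\mathbb R^{r\times n},\tag{1}$$

where $P_\Omega$ sets the entries outside $\Omega$ to zero. PowerFactorization [6] minimizes (1) exactly in each factor. Tanner and Wei [15] replaced each minimization by one gradient step with exact line-search. The resulting algorithms, ASD and ScaledASD, proceed by *gradient products* $RY^T$ and $X^TR$, with $R$ supported on $\Omega$. On large random problems they are competitive with the conjugate gradient method LRGeomCG [17]. We ask how far such a method can be improved by changing its stepsizes, adding memory, or changing the order of its updates.

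Upper bounds for nonconvex completion, such as [2, 16], give linear convergence under sufficient oversampling, but do not identify the best rate. Sharp average-case bounds are known for random quadratics [13]. Closest to our work, Celentano, Montanari and Wu [4, 10] proved that approximate message passing is optimal among first order methods for regression and spiked matrix estimation. Their methods multiply by one dense matrix with independent entries. This does not cover (1), where the matrix $R$ is sparse and is itself bilinear in the iterates. For bilinear problems, message passing was developed in [8, 12]. Its error under simultaneous updates was predicted by nonrigorous methods in [3, 8], and the map $F$ below is the state evolution map of that work. Gains from sequential updates have been observed in message passing [9], and proved for least squares with two blocks that each have orthonormal columns [14].

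We work in the Gaussian model used for the experiments of [15], with $1\ll r\ll n$ and a Gaussian perturbation of the factors as the start. *For every fixed number of gradient products, we find the exact limiting error of the best linear-span method. It is attained by taking one step in each factor in turn, as ASD does, with momentum applied to the residual.* The bound concerns the full nonconvex iteration and involves no linearization. For $r=n^{o(1)}$ it also covers ScaledASD.

Section 2 defines the model and the class of methods. Section 3 presents the optimal algorithm and the main results. These follow from an exact formula for every order of updates, proved in Sec. 4. Section 5 compares the bounds with the experiments reported in [15].

## 2. First order methods for random problems

Throughout, $Z^0=X^\natural Y^\natural$, and $\Omega$ is a uniformly random set of $p$ entries. Limits are taken as

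$$n\to\infty,\qquad r\to\infty,\qquad \frac rn\to0,\qquad \frac{r(2n-r)}p\to\rho\in(0,1).\tag{2}$$

Thus $\gamma_n:=p/(nr)\to\gamma:=2/\rho$. For fixed $\epsilon\ge0$ and $\theta\in(0,1]$, the data and the start are

$$D=P_\Omega(Z^0+\epsilon\sqrt r\,W),\qquad X_0=\sqrt{1-\theta}\,X^\natural+\sqrt\theta\,\Xi,\qquad Y_0=\sqrt{1-\theta}\,Y^\natural+\sqrt\theta\,H.\tag{3}$$

The matrices $X^\natural,Y^\natural,\Xi,H,W$ have i.i.d. $\mathcal N(0,1)$ entries and are independent of each other and of $\Omega$. The value $\theta=1$ gives a random start, and $\theta<1$ gives a warm start. We write $\operatorname{err}(Z)=\|Z-Z^0\|_F/\|Z^0\|_F$.

ASD repeats the two updates

$$X\leftarrow X+t_x\,(D-P_\Omega(XY))Y^T,\qquad Y\leftarrow Y+t_y\,X^T(D-P_\Omega(XY)),$$

each stepsize minimizing $f$. ScaledASD first scales the two directions by $(YY^T)^{-1}$ and $(X^TX)^{-1}$. The following definition adapts the usual linear span assumption [11] to (1).

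**Definition 2.1.** A *first order method* maintains linear spaces $\mathcal X$ and $\mathcal Y$, initially spanned by $X_0$ and $Y_0$. Its *residuals* are the elements of $\operatorname{span}\{D,\ P_\Omega(XY):X\in\mathcal X,\,Y\in\mathcal Y\}$. It proceeds in rounds of three types.

- An $X$-round adjoins to $\mathcal X$ one gradient product $RY^T$, where $R$ is a residual and $Y\in\mathcal Y$.
- A $Y$-round adjoins to $\mathcal Y$ one gradient product $X^TR$, where $R$ is a residual and $X\in\mathcal X$.
- A simultaneous round adjoins one product of each kind, both formed from the spaces available when the round begins.

The sequence of round types is the *schedule*. The output is any element of $\operatorname{span}\{XY:X\in\mathcal X,\,Y\in\mathcal Y\}$.

All choices may depend arbitrarily on the instance, including $Z^0$. The coefficients need not be bounded, and the output need not have rank $r$. The class contains ASD with any stepsize rule. It contains alternating minimization with a fixed number of unpreconditioned conjugate gradient steps on each whole factor. Gradient descent, the heavy ball method and nonlinear conjugate gradients for (1) use simultaneous rounds. Exact row by row solves are not in the class.

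## 3. Alternating momentum descent

For $a,b\in(0,1]$ put

$$v(a,b)=\epsilon^2+a+b-ab,\qquad F(a,b)=\left(\frac1\theta+\frac{\gamma(1-b)}{v(a,b)}\right)^{-1}.\tag{4}$$

The function $F$ is nondecreasing in $a$, $b$ and $\theta$. Define

$$e_{-1}=e_0=\theta,\qquad e_{k+1}=F(e_{k-1},e_k),\qquad E_k=1-(1-e_{k-1})(1-e_k).\tag{5}$$

Since $e_1\le\theta$, induction shows that $e_k$ is nonincreasing. Set $v_k=v(e_{k-1},e_k)$ and $c_0=\mu_0=\mu_{-1}=0$. For $k\geq1$ set

$$c_k=e_k/v_{k-1},\qquad \mu_k=c_k(1-e_{k-1}).$$

In Alg. 1, $Q_k$ is the left factor for odd $k$ and the right factor for even $k$. The algorithm is a sequential form of bilinear message passing [8, 12].

**Algorithm 1** Alternating Momentum Descent (AMD)

> **Input:** $D$, $X_0$, $Y_0$, $\theta$, $\epsilon$, $\rho$
>
> Set $Q_{-1}=\sqrt{1-\theta}\,X_0$, $\ Q_0=\sqrt{1-\theta}\,Y_0$, $\ R_{-1}=R_{-2}=0$.
>
> **For** $k=0,1,2,\dots$
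>
> 1. $Z_k=Q_{k-1}Q_k$ for even $k$, and $Z_k=Q_kQ_{k-1}$ for odd $k$
> 2. $R_k=D-P_\Omega(Z_k)+\mu_kR_{k-1}+\mu_{k-1}R_{k-2}$
> 3. $(G_k,S_k)=(R_kQ_k^T,\,Q_{-1})$ for even $k$, and $(G_k,S_k)=(Q_k^TR_k,\,Q_0)$ for odd $k$
> 4. $Q_{k+1}=\dfrac{e_{k+1}}\theta S_k+c_{k+1}\Big(\dfrac1rG_k+\gamma(1-e_k-c_kv_k)Q_{k-1}\Big)$

### 3.1. Per iteration computational cost

The matrix $Z_k$ is kept in factored form and is obtained with $k$ gradient products. Steps 2 and 3 each take $2|\Omega|r$ flops to leading order. An *iteration* consists of two gradient products and so costs $8|\Omega|r$ flops, the same as an iteration of ASD [15, Sec. 3.1].

### 3.2. Optimality and convergence rate

**Theorem 3.1.** *Assume (2) and (3), and fix $k$. The infimum of $\operatorname{err}(Z)^2$ over the outputs of all first order methods with at most $k$ gradient products converges in probability to $E_k$. The iterates of Alg. 1 satisfy $\operatorname{err}(Z_k)^2\to E_k$ in probability.*

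The proof is given in Sec. 4.3. For $\theta=1$ we have $E_k=1$, so a bounded number of products makes no progress from a random start. For $i$ simultaneous rounds, Thm. 4.1 below shows that the corresponding infimum converges to

$$E_i^{\rm sim}=1-(1-a_i)^2,\qquad a_0=\theta,\quad a_{i+1}=F(a_i,a_i).$$

**Theorem 3.2.** *Let $\epsilon=0$, $\theta<1$, and*

$$\lambda=\frac{\rho+\sqrt{\rho^2+8\rho}}4.$$

*Up to positive factors bounded in terms of $\rho$ and $\theta$, the optimal limiting errors after $i$ iterations are*

$$\sqrt{E_{2i}}\asymp\lambda^i\qquad\text{and}\qquad\sqrt{E_i^{\rm sim}}\asymp\rho^{i/2}.$$

*Moreover $1<\log\lambda/\log\sqrt\rho<4/3$, and this ratio tends to $4/3$ as $\rho\to1$.*

*Proof.* Suppose $e_k$ decreases to $e>0$. Since $\gamma>2$ and $\theta<1$,

$$\frac1e=\frac1\theta+\frac{\gamma(1-e)}{e(2-e)}>1+\frac{1-e}e,$$

a contradiction. Hence $e_k\to0$, and (4) gives

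$$e_{k+1}=\frac\rho2(e_k+e_{k-1})(1+O(e_{k-1})).$$

As $\rho<1$, the sequence decays geometrically and is summable. The number $\lambda$ solves $\lambda^2=\frac\rho2(\lambda+1)$. Therefore $e_{k+1}/\lambda^{k+1}$ is a convex combination of $e_k/\lambda^k$ and $e_{k-1}/\lambda^{k-1}$, multiplied by a positive factor $1+O(e_{k-1})$. Summability gives $E_k\asymp e_k\asymp\lambda^k$. In the same way $a_i\to0$ and $a_{i+1}=\rho a_i(1+O(a_i))$, so $a_i\asymp\rho^i$.

Finally, $\rho=2\lambda^2/(1+\lambda)$ and $2\sqrt\lambda<1+\lambda<2$ imply $\lambda^2<\rho<\lambda^{3/2}$. The limit follows from $\log\rho=\frac32\log\lambda-\log\cosh(\frac12\log\lambda)$. □

In this setting $c_k$ and $\mu_k$ tend to $\rho/2$. Thus AMD approaches alternating gradient descent with stepsize $n/p$, applied to the residual

$$R_k=D-P_\Omega(Z_k)+\tfrac\rho2(R_{k-1}+R_{k-2}).$$

## 4. Lower bounds for arbitrary schedules

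Associate to a schedule a pair $(a,b)$ as follows. Start from $(\theta,\theta)$. At an $X$-round, a $Y$-round or a simultaneous round, replace $(a,b)$ by, respectively,

$$(F(a,b),\,b),\qquad(a,\,F(b,a)),\qquad(F(a,b),\,F(b,a)).\tag{6}$$

**Theorem 4.1.** *Assume (2) and (3), and fix a finite schedule with final pair $(a,b)$. The infimum of $\operatorname{err}(Z)^2$ over first order methods with this schedule converges in probability to $1-(1-a)(1-b)$. A method with deterministic coefficients attains this limit.*

The proof has two parts. Section 4.1 replaces the random matrices by vectors in a fixed inner product space, uniformly over all methods. Section 4.2 solves the resulting deterministic problem.

### 4.1. The large system limit

Say that $n\times r$ matrices have type X, that $r\times n$ matrices have type Y, and that matrices supported on $\Omega$ have type R. On these types let $\langle\cdot,\cdot\rangle$ be the Frobenius inner product divided by $nr$, $nr$ and $p$, respectively. Two matrices of different types have a product of the third type, which we take to be commutative:

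$$X*Y=r^{-1/2}P_\Omega(XY),\qquad R*Y=r^{-1/2}RY^T,\qquad R*X=r^{-1/2}X^TR.$$

These products satisfy

$$\langle R*Y,X\rangle=\langle R*X,Y\rangle=\gamma_n\langle X*Y,R\rangle.\tag{7}$$

Next define formal *terms*. The *leaves* are the symbols $x,\xi$ of type X, $y,\eta$ of type Y, and $w$ of type R. If $\sigma,\tau$ are terms of different types, then $\sigma\circ\tau=\tau\circ\sigma$ is a term of the third type. The size $|\sigma|$ is the number of operations $\circ$ in $\sigma$. Let $h(\sigma)$ count those operations whose result has type X or Y.

Let $\mathcal H$ be the real vector space spanned by the terms. Declare distinct terms orthogonal, set $\langle\sigma,\sigma\rangle=\gamma^{h(\sigma)}$, and extend $\circ$ bilinearly. For matching types,

$$\langle s\circ t,s'\circ t'\rangle=\kappa\langle s,s'\rangle\langle t,t'\rangle,\tag{8}$$

where $\kappa=\gamma$ if the product has type X or Y, and $\kappa=1$ if it has type R. Put $\partial_\tau\sigma=\langle\tau,\tau\rangle\,\omega$ if $\sigma=\tau\circ\omega$, and $\partial_\tau\sigma=0$ otherwise. Define

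$$\sigma*\tau=\sigma\circ\tau+\kappa(\partial_\tau\sigma+\partial_\sigma\tau),\tag{9}$$

and extend both operations bilinearly.

A term $\sigma$ can now be evaluated in two ways. Reading the leaves as $X^\natural,\Xi,Y^\natural,H,P_\Omega(W)$ and $\circ$ as the matrix operation $*$ gives a random matrix $M(\sigma)$. Reading $\circ$ as (9) gives a vector $\Lambda\sigma\in\mathcal H$. Both maps extend linearly.

**Proposition 4.2.** *Fix finite sets of terms $\sigma$ of type X and $\tau$ of type Y. Uniformly over all real coefficients $c_{\sigma\tau}$,*

$$\frac1{n^2r}\Big\|\sum c_{\sigma\tau}M(\sigma)M(\tau)\Big\|_F^2=(1+o_P(1))\Big\|\sum c_{\sigma\tau}\,\Lambda\sigma\circ\Lambda\tau\Big\|^2.$$

This follows from Lems. 4.3–4.5. Their proofs use sums over distinct indices, as in [1, 7], and a count by Euler characteristic of the kind used for coloured tensor models [5].

Represent each term by a triangulated polygon with a distinguished *base* edge. Vertices are of three kinds: row, column and inner. An edge has type X if it joins a row vertex to an inner vertex, type Y if it joins an inner vertex to a column vertex, and type R if it joins a row vertex to a column vertex. A leaf is a single edge carrying that leaf. For $\sigma\circ\tau$, take a triangle with one vertex of each kind and attach the polygons of $\sigma$ and $\tau$ by their bases to the sides of matching type. The third side is the new base.

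Label row and column vertices by $\{1,\dots,n\}$ and inner vertices by $\{1,\dots,r\}$. Labels of different kinds are regarded as different. To a labelling attach the product of the Gaussian entries on the leaves and the indicator that all R-edges lie in $\Omega$. An entry of $M(\sigma)$ is $r^{-|\sigma|/2}$ times the sum of these products over all labellings with the given base labels.

A *restricted sum* is the same expression with specified pairs of vertices required to have distinct labels. A $*$-product of restricted sums is a restricted sum. Write $J(\sigma)$ for the restricted sum in which all labels are distinct, and extend $J$ linearly.

A *triangle tree* is a complex grown from one edge by repeatedly attaching a triangle to an existing edge, each time with a new vertex. Removing the interior of a triangle $T$ leaves three triangle trees, one on each side of $T$. They meet only at vertices of $T$.

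Given restricted sums $A,B$ of the same type, glue their polygons along the bases to obtain a polygon $P$. A *folding* of $(A,B)$ consists of an identification of vertices of $P$, respecting kinds and restrictions, and a pairing of the boundary edges, such that:

- the quotient $K$, in which edges or triangles with the same vertices are identified, is a triangle tree;
- every triangle of $K$ is the image of exactly two triangles of $P$;
- paired edges carry the same leaf and have the same image.

Its *weight* is $\gamma^g$, where $g$ is the number of row and column vertices of $K$ off the base.

**Lemma 4.3.** *$\mathbb E\langle A,B\rangle$ converges to the total weight of the foldings of $(A,B)$.*

*Proof.* Let $P$ have $N$ triangles. The case $N=0$ is immediate. Otherwise, Wick's formula expands the expectation over pairings of boundary edges that carry the same leaf and the same labels. Gluing paired edges produces a closed connected surface with $N$ faces and $3N/2$ edges. By Euler's formula it has at most $N/2+2$ vertices.

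Group the labellings by their pattern of equal labels. Suppose the quotient $K$ has $\nu$ row and column vertices, $\ell$ inner vertices and $\beta$ edges of type R. Then $\nu+\ell\le N/2+2$. Adjacent triangles share a row or column vertex, so the R-edges form a connected graph $\Gamma$ on the $\nu$ vertices. Hence $\beta\ge\nu-1$.

The pattern has $(1+o(1))n^\nu r^\ell$ labellings. For each, all R-edges lie in $\Omega$ with probability $(1+o(1))(\gamma r/n)^\beta$. After division by $nr$, the pairing and pattern contribute

$$(1+o(1))\,\gamma^\beta\,(r/n)^{\beta-\nu+1}\,r^{\nu+\ell-N/2-2}.$$

For type R there is a further factor $1/\gamma$. The limit is zero unless $\Gamma$ is a tree and $K$ has $N/2+2$ vertices, and in that case it is $\gamma^g$.

It remains to show that these two conditions characterize foldings. Suppose they hold. The R-edges of the triangles around an inner vertex of the surface form a closed walk in the tree $\Gamma$. Such a walk uses each edge an even number of times. Thus every triangle of $K$ has an even number of preimages, and $K$ has at most $N/2$ triangles. Build $K$ from the base by adding triangles along existing edges. Each addition brings at most one new vertex. To reach $N/2+2$ vertices there must be exactly $N/2$ triangles, each bringing a new vertex. So we have a folding.

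Conversely, the quotient of a folding has $N/2+2$ vertices. Its graph $\Gamma$ is a tree, because a new row or column vertex brings exactly one R-edge and a new inner vertex brings none. □

Write $A\simeq B$ if $\mathbb E\langle A-B,A-B\rangle\to0$.

**Lemma 4.4.** *For terms of the appropriate types:*

1. *$\mathbb E\langle J(\sigma),J(\tau)\rangle\to\langle\sigma,\tau\rangle$;*
2. *$J(\sigma)*J(\tau)\simeq J(\sigma*\tau)$;*
3. *$M(\sigma)\simeq J(\Lambda\sigma)$.*

*In particular, $\mathbb E\langle M(\sigma),M(\tau)\rangle\to\langle\Lambda\sigma,\Lambda\tau\rangle$.*

*Proof.* (1) In a folding of $(J(\sigma),J(\tau))$, each of the two polygons covers each triangle of $K$ at most once. Both therefore map isomorphically onto $K$, and corresponding leaves are paired. A folding exists only if $\sigma=\tau$. It is then unique and has weight $\gamma^{h(\sigma)}$.

(2) Let $B$ be any restricted sum of the type of $\sigma\circ\tau$, and consider a folding of $(J(\sigma)*J(\tau),B)$. Let $T$ be the image of the base triangle of $\sigma\circ\tau$. Let $K_B,K_\sigma,K_\tau$ be the triangle trees on its three sides. Since the labels within $\sigma$ are distinct, only the base triangle of $\sigma$ can map to $T$. The same holds for $\tau$. They cannot both do so, since $T$ has only two preimages.

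Suppose neither does. Then $\sigma$ maps into $K_\sigma$ and $\tau$ into $K_\tau$, so all labels of $\sigma\circ\tau$ are distinct. These are exactly the foldings of $(J(\sigma\circ\tau),B)$.

Suppose the base triangle of $\sigma$ maps to $T$. Write $\sigma=\tau'\circ\omega$, where $\tau'$ has the type of $\tau$. Both preimages of $T$ are now accounted for. Hence $\tau'$ and $\tau$ map into $K_\tau$, while $\omega$ and $B$ map into $K_B$, and $K_\sigma$ is a single edge. The folding thus splits into a folding of $(J(\tau'),J(\tau))$ and a folding of $(J(\omega),B)$. Conversely, any two such foldings can be attached to $T$, and the labels within $\sigma$ are then distinct. The vertex of $T$ opposite the base contributes the factor $\kappa$. By (1), the total weight of this case is

$$\kappa\langle\tau',\tau\rangle\lim\mathbb E\langle J(\omega),B\rangle=\lim\mathbb E\langle J(\kappa\,\partial_\tau\sigma),B\rangle.$$

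The remaining case is symmetric. So $\Delta=J(\sigma)*J(\tau)-J(\sigma*\tau)$ satisfies $\mathbb E\langle\Delta,B\rangle\to0$ for every $B$. As $\Delta$ is itself a fixed linear combination of restricted sums, $\Delta\simeq0$.

(3) Let $\Delta$ and $B$ be fixed linear combinations of restricted sums, of different types, with $\Delta\simeq0$. Put $A=\Delta*B$. By (7), $\langle A,A\rangle$ is a bounded deterministic multiple of $\langle\Delta,A*B\rangle$. By Lem. 4.3, $A*B$ has bounded second moment. The Cauchy–Schwarz inequality gives $A\simeq0$. Thus $\simeq$ is preserved by products, and (3) follows from (2) by induction on $|\sigma|$. □

**Lemma 4.5.** *Let $G=M(\sigma)^TM(\tau)/n$ for terms of type X, or $G=M(\sigma)M(\tau)^T/n$ for terms of type Y. Then*

$$\mathbb EG=\mathbb E\langle M(\sigma),M(\tau)\rangle\,I,\qquad\mathbb E\|G-\mathbb EG\|_F^2=O(r^2/n).$$

*Proof.* By symmetry, consider type X. Multiply the X-leaves on the right by an orthogonal matrix $O$ and the Y-leaves on the left by $O^T$. This preserves their law and replaces $G$ by $O^TGO$. So $\mathbb EG$ is a multiple of $I$, and its trace identifies the multiple.

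Expand $\|G\|_F^2$ as

$$n^{-2}\sum_{i,i',l,l'}\big(M(\sigma)_{il}M(\tau)_{il'}\big)\big(M(\sigma)_{i'l}M(\tau)_{i'l'}\big).$$

Its polygon is a quadrilateral with four triangulated polygons attached. The two parentheses give its two halves. Every labelling has nonnegative expectation.

If the halves share no row or column label, they involve disjoint sets of Gaussian entries and disjoint sets of R-edges. The probability that two disjoint sets both lie in $\Omega$ is at most the product of the separate probabilities. These labellings therefore contribute at most $\|\mathbb EG\|_F^2$.

Otherwise the graph $\Gamma$ is connected, so $\beta\ge\nu-1$. With $N$ triangles and one quadrilateral, Euler's formula gives $\nu+\ell\le N/2+3$. Each pairing and pattern then contributes

$$O\big(n^{-1}(r/n)^{\beta-\nu+1}r^{\nu+\ell-N/2-1}\big)=O(r^2/n).\qquad\square$$

*Proof of Prop. 4.2.* By Lems. 4.4 and 4.5, $r^{-1}\|G-\langle\Lambda\sigma,\Lambda\tau\rangle I\|_F^2\to0$ in probability. The Frobenius inner product of $M(\sigma)M(\tau)$ and $M(\sigma')M(\tau')$, divided by $n^2r$, is $r^{-1}$ times the trace of a product of two such matrices $G$. It therefore converges in probability to

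$$\langle\Lambda\sigma,\Lambda\sigma'\rangle\langle\Lambda\tau,\Lambda\tau'\rangle=\langle\Lambda\sigma\circ\Lambda\tau,\Lambda\sigma'\circ\Lambda\tau'\rangle.$$

By (9), $\Lambda\sigma$ equals $\sigma$ plus terms of smaller size. Hence the vectors $\Lambda\sigma\circ\Lambda\tau$ are linearly independent. We have shown that a Gram matrix of fixed size converges to a positive definite limit, which gives the uniform statement. □

### 4.2. The reachable subspaces

In $\mathcal H$, the data $D/\sqrt r$ and the start correspond to

$$d=x\circ y+\epsilon w,\qquad x_0=\sqrt{1-\theta}\,x+\sqrt\theta\,\xi,\qquad y_0=\sqrt{1-\theta}\,y+\sqrt\theta\,\eta.$$

We construct subspaces $U,V$ that depend only on the schedule and contain everything a method can compute. The argument is in the spirit of the orthogonalization in [10]. Initially $U=\operatorname{span}\{x_0\}$ and $V=\operatorname{span}\{y_0\}$. A round that updates $\mathcal X$ enlarges $U$ to $U^+$ by adjoining all the vectors

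$$d\circ t+\gamma\langle y,t\rangle x\qquad\text{and}\qquad(s\circ t')\circ t,\qquad s\in U,\quad t,t'\in V.\tag{10}$$

A round that updates $\mathcal Y$ enlarges $V$ symmetrically. A simultaneous round does both, using the old spaces. Products of subspaces denote linear spans, and we put $L=\operatorname{span}\{d\}+U\circ V$.

**Lemma 4.6.** *At every stage $U*V\subseteq L$. If the next round updates $\mathcal X$, then $L*V\subseteq U^+$. The symmetric statement holds for $\mathcal Y$.*

*Proof.* The spaces only grow. So by (10), each $s\in U$ is a combination of leaves and an element of $L\circ V$. Likewise each $t\in V$ is a combination of leaves and an element of $L\circ U$. Hence $\partial_ts$ and $\partial_st$ lie in $L$, and (9) gives $s*t\in L$.

For $z\in L$ we similarly have $\partial_zt\in U$. It remains to consider $z\circ t+\gamma\partial_tz$. For $z=d$, this is the first vector in (10). For $z=s\circ t'$, it is the second vector plus $\gamma\langle t,t'\rangle s$. □

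Let $\hat x,\hat y$ be the orthogonal projections of $x,y$ onto $U,V$. Put

$$a=\|x-\hat x\|^2,\qquad b=\|y-\hat y\|^2,\qquad\tilde d=d-\hat x\circ\hat y.$$

Initially $a=b=\theta$. By (8), $\hat x\circ\hat y$ is the projection of both $x\circ y$ and $d$ onto $U\circ V$. Therefore

$$\operatorname{dist}(x\circ y,\,U\circ V)^2=1-(1-a)(1-b),\qquad\tilde d\perp U\circ V,\qquad\langle\tilde d,d\rangle=v(a,b).\tag{11}$$

**Lemma 4.7.** *The projection of $x$ onto $U^+$ is*

$$\hat x^+=F(a,b)\left(\frac{\sqrt{1-\theta}}\theta\,x_0+\frac{\gamma(1-b)x+\tilde d\circ\hat y}{v(a,b)}\right),\tag{12}$$

*and $\|x-\hat x^+\|^2=F(a,b)$. Consequently $(a,b)$ evolves by (6).*

*Proof.* The numerator of the second fraction in (12) is the difference of the two vectors (10) with $s=\hat x$ and $t=t'=\hat y$. So the vector $\hat x^+$ defined by (12) lies in $U^+$. By (4),

$$x-\hat x^+=F(a,b)\,u,\qquad u=x-\sqrt{\frac{1-\theta}\theta}\,\xi-\frac{\tilde d\circ\hat y}{v(a,b)}.$$

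Clearly $u\perp x_0$. For $s\in U$ and $t,t'\in V$, (8) and (11) give

$$\langle u,\,d\circ t+\gamma\langle y,t\rangle x\rangle=\gamma\langle y,t\rangle-\gamma\langle\hat y,t\rangle=0,\qquad\langle u,(s\circ t')\circ t\rangle=0.$$

The generators adjoined in earlier rounds also have the form (10), because the spaces are nested. Thus $u\perp U^+$, and $\hat x^+$ is the projection. Finally, $\|x-\hat x^+\|^2=\langle x-\hat x^+,x\rangle=F(a,b)$. □

### 4.3. Proofs of the main theorems

*Proof of Thm. 4.1.* Fix any run of a method with the given schedule. Its matrices are linear combinations of matrices $M(\sigma)$, with $|\sigma|$ bounded in terms of the number of rounds. There are finitely many such terms.

Write the run in terms of $*$ and repeat it in $\mathcal H$ with the same coefficients. By Lem. 4.6, its left and right factors stay in $U$ and $V$. Hence

$$Z-Z^0=\sum c_{\sigma\tau}M(\sigma)M(\tau),\qquad\text{where}\qquad\sum c_{\sigma\tau}\Lambda\sigma\circ\Lambda\tau\in U\circ V-x\circ y.$$

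Proposition 4.2 holds simultaneously for all coefficients, and it also gives $\|Z^0\|_F^2/(n^2r)\to1$. The lower bound now follows from (11) and Lem. 4.7.

For attainment, we show by induction that a method in $\mathcal H$ can produce all the projections, and has each $\tilde d$ among its residuals. By (12), the non-leaf part of $\hat x$ is a multiple of an earlier $\tilde d\circ\hat y$. Symmetrically, that of $\hat y$ is a multiple of an earlier $\tilde d\circ\hat x$. By (9), $\hat x*\hat y-\hat x\circ\hat y$ is therefore a combination of earlier vectors $\tilde d$. So the current $\tilde d$ is a residual. Moreover,

$$\tilde d*\hat y=\tilde d\circ\hat y+\gamma(1-b)(x-\hat x)+\gamma\,\partial_{\tilde d}\,\hat y,\tag{13}$$

and the last term is a multiple of an earlier $\hat x$. Thus the single product $\tilde d*\hat y$ makes (12) available. The other factor is treated symmetrically. All coefficients are deterministic, and Prop. 4.2 gives the limiting error of the corresponding matrix method. □

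*Proof of Thm. 3.1.* We claim that after any schedule with $j$ products,

$$\min(a,b)\ge e_j,\qquad\max(a,b)\ge e_{j-1}.$$

This holds for $j=0$. Assume it for $j$, and by symmetry let $a\ge b$. Since $v$ is symmetric and $F$ is monotone,

$$F(b,a)\ge F(a,b)\ge F(e_{j-1},e_j)=e_{j+1}.$$

After a round with one product, the updated coordinate is at least $e_{j+1}$ and the other is at least $e_j$. After a simultaneous round, both are at least $e_{j+1}\ge e_{j+2}$. This proves the claim. Strict alternation gives equality. There are finitely many schedules with at most $k$ products, so Thm. 4.1 yields the first assertion.

To identify Alg. 1, let $q_{-1},q_0,q_1,\dots$ be the successive projections under strict alternation. Put $d_k=d-q_{k-1}\circ q_k$. By (12), the non-leaf part of $q_k$ is $c_k\,d_{k-1}\circ q_{k-1}$, and it is zero for $k\le0$. Since the spaces are nested,

$$\|q_{k-1}\|^2=1-e_{k-1},\qquad\langle q_k,q_{k-2}\rangle=1-e_{k-2},\qquad\langle d_k,d_{k-1}\rangle=v_k.$$

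Equation (9) now gives

$$d_k=d-q_{k-1}*q_k+\mu_kd_{k-1}+\mu_{k-1}d_{k-2}.$$

The last term of (13) equals $\gamma c_kv_kq_{k-1}$. So the numerator of the second fraction in (12) equals

$$d_k*q_k+\gamma(1-e_k-c_kv_k)q_{k-1}.$$

These are steps 2–4 of Alg. 1, with $q_k$ corresponding to $Q_k$ and $d_k$ to $R_k/\sqrt r$. Proposition 4.2 and (11) complete the proof. □

### 4.4. Power iterations and scaled directions

A start is often refined by power iterations with the data matrix. Any fixed number of these affects only the constant in the lower bound of Thm. 3.2.

**Corollary 4.8.** *Suppose a method may first adjoin any fixed number of products $DY^T$ and $X^TD$ without their being counted. Then the lower bounds of Thms. 3.1 and 4.1 hold with $\theta$ replaced by $\theta/(1+\gamma\theta)$.*

*Proof.* For each preliminary product, adjoin only the first family in (10). By the proof of Lem. 4.6, the enlarged space contains that product. The proof of Lem. 4.7 applies with $d$ in place of $\tilde d$ and $1+\epsilon^2$ in place of $v(a,b)$. So both squared distances remain at least $(1/\theta+\gamma)^{-1}$. The two lemmas apply unchanged to the counted rounds, and $F$ is nondecreasing in $a$, $b$ and $\theta$. □

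ScaledASD uses matrix coefficients, which Def. 2.1 does not allow. For slowly growing rank they make no difference in this model.

**Corollary 4.9.** *Assume also that $r=n^{o(1)}$. After any fixed number $i$ of iterations from (3), the relative errors of ScaledASD and ASD differ by $o_P(1)$. In particular, the error of ScaledASD is at least $\sqrt{E_{2i}}-o_P(1)$.*

*Proof.* With $R=D/\sqrt r-X*Y$ and $A=R*Y$, the $X$-step of ASD is

$$X\leftarrow X+\frac{\langle A,A\rangle}{\gamma_n\langle A*Y,A*Y\rangle}\,A.\tag{14}$$

Inductively, $X=M(s)$ and $Y=M(t)$, where the coefficients of $s,t$ converge in probability to constants. Indeed, the updates add only non-leaf terms. So $\eta$ has coefficient $\sqrt\theta$ in $t$, and $\xi\circ\eta$ has coefficient $-\theta$ in $d-s\circ t$. The map $\Lambda$ is injective, and $\circ$-products of nonzero vectors are nonzero. By Lems. 4.4 and 4.5 and (7), the numerator and denominator in (14) converge in probability to positive constants. The $Y$-step is symmetric, and this closes the induction.

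Lemma 4.5 also gives $YY^T/n=cI+\Delta$, where $c$ has a positive limit and $\|\Delta\|_F=O_P(r/\sqrt n)$. The same holds for $X^TX/n$.

With probability tending to one, all the Gaussian entries and all row and column counts of $\Omega$ are at most $n^{o(1)}$ in absolute value. Each matrix operation therefore amplifies entrywise errors by at most $n^{o(1)}$. The scalar $c$ is absorbed by the exact line-search. By induction, the iterates of ScaledASD and ASD differ entrywise by $O_P(n^{-1/2+\zeta})$ for every $\zeta>0$. Since $\|Z^0\|_F^2=(1+o_P(1))n^2r$, the claim follows. □

## 5. Comparison with numerical experiments

We report no new experiments. The large tests in [15, Tabs. 3 and 4] use Gaussian factors with $n\in\{8000,16000\}$, $r\in\{40,80\}$ and $\rho\in\{1/3,1/5\}$. Table 1 lists the iteration counts reported there for a relative residual of $10^{-5}$. It also lists the number of iterations over which each optimal rate gains a factor $10^{5}$.

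*Table 1: Optimal rates and reported iteration counts.*

| $\rho$ | $\lambda$ | Iterations at rate $\lambda$ | Iterations at rate $\sqrt\rho$ | LRGeomCG | ASD |
|---|---|---|---|---|---|
| 1/3 | 0.500 | 16.6 | 21.0 | 22–24 | 37–44 |
| 1/5 | 0.370 | 11.6 | 14.3 | 15–16 | 20–23 |

The comparison is only indicative. It ignores the initial transient and the difference between residual and error, and LRGeomCG uses matrix coefficients. It suggests that LRGeomCG is already close to the best simultaneous rate. It also suggests that the iteration count of ASD on these problems can be reduced by a factor of about two, and not by much more.

For $\epsilon>0$ and $\theta<1$, the limit $e$ of (5) satisfies

$$(1-e)\Big(\frac1e-\frac\gamma{v(e,e)}\Big)=\frac1\theta-1.$$

As $\theta\uparrow1$ it tends to the positive root of $v(e,e)=\gamma e$, the fixed point predicted in [8]. At $\epsilon=0.1$ this gives relative errors $0.0706$ for $\rho=1/3$ and $0.0500$ for $\rho=1/5$. The values reported for ASD in [15, Tab. 4] are $0.070$–$0.071$ and $0.050$.

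## 6. Conclusion

For the model (2)–(3), we have found the exact limiting error of the best linear-span method with any fixed number of gradient products. The order of updates used by ASD is optimal: neither repeated steps in one factor nor simultaneous steps in both can do better. A two-term momentum on the residual attains the optimum at the cost per iteration of ASD, given the parameters of the start and the noise.

The results fix the number of products before letting $n$ grow. They do not cover an exact spectral initialization, row by row solves, or updates of subsets of rows. We have also not determined the exact rate of ASD itself. The proof that strict alternation is optimal uses the symmetry of square matrices, and the best schedule for rectangular matrices remains to be found.
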